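# A criterion for global uniqueness of the limit cycle in a symmetric opinion–environment model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion–environment model of Couthures, Bizyaeva, Varma, Franci and Morărescu, with odd, strictly monotone nonlinearities and a signal function that is strictly concave on positive opinions. We make their local Hopf theorem global for the trust parameters above the last one that admits a nonzero synchronized equilibrium. Suppose the environmental response satisfies an explicit secant inequality, which we verify for $\tanh$. Then, below the Hopf value, the synchronized dynamics has exactly one periodic orbit, which is hyperbolic and attracts every nonzero solution. From the Hopf value on, the origin is globally asymptotically stable. Without the inequality this remains true near the Hopf value, but three periodic orbits can coexist elsewhere. Over the larger class of signals for which the divergence changes sign once, the inequality is necessary and sufficient for uniqueness. We also find the exact spectral condition under which the whole branch of cycles is stable in the full network, and a condition for almost global convergence.

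## I. INTRODUCTION

Feedback between collective behavior and the environment can sustain oscillations, in evolutionary games [3] as well as in opinion dynamics [1], [2]. In the model of [1], agents weigh their neighbors' signals against an environmental signal through a trust parameter $\beta$. For synchronized opinions, [1] establishes a pitchfork and a Hopf bifurcation at the origin. The Hopf result [1, Theorem 2] concerns small orbits and nearby parameters, and its uniqueness statement requires a nonzero cubic coefficient. It does not determine the number of cycles in the whole plane, their basins, or their stability when agents disagree.

This paper addresses these three questions. If the environmental response is linear or the environment does not recover, the synchronized dynamics is a generalized Liénard system, for which uniqueness theorems are classical [4], [5]; see [6], [7] for recent bounds. With both a nonlinear response and recovery, the usual reduction is unavailable, and we show that uniqueness can fail even for concave sigmoids. From the Liénard literature we take the idea of estimating the divergence integral by comparing two arcs of an orbit. A logarithmic ratio of two branches also appears in [7]. The new ingredient is the identity (7) below, which measures both arcs against the mean response along the chord joining them.

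Our contributions, all for odd and strictly monotone nonlinearities, are the following.

- If the response satisfies the secant condition (C) and the divergence changes sign once on positive opinions, at most one cycle surrounds the origin and no other equilibrium (Theorem 1). For every response violating (C), this fails for some choice of the other data (Theorem 3).
- For strictly concave signals and under (C), we determine the global synchronized dynamics for all $\beta$ above the last nonzero equilibrium (Theorem 2). This is the global form of [1, Theorem 2], and it needs no condition on cubic coefficients.
- In the same setting, we give spectral conditions for local and almost global stability of the cycle in the network (Theorem 4).

Section II recalls the model, and Section III treats synchronization and condition (C). Sections IV and V analyze the synchronized dynamics and the full network. Section VI applies the results to the example of [1], and Section VII concludes.

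**Notation.** We write $\mathcal X=[-1,1]$, and $\mathbf 1$ is the all-ones vector. Scalar functions act on vectors componentwise. We use the Poincaré–Bendixson theorem, Bendixson's criterion and the invariant manifold theorems as in [11]. A planar periodic orbit surrounds an equilibrium, meets a transversal segment at most once, and has nontrivial multiplier $\exp\oint\operatorname{div}\,dt$.

## II. PROBLEM FORMULATION

Consider a connected undirected graph on $N\ge2$ agents, with adjacency matrix $\boldsymbol A$ and degree matrix $\boldsymbol D$. The eigenvalues of $\boldsymbol D^{-1}\boldsymbol A$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. Taking the opinion time constant $\tau_x$ as time unit, the model of [1] reads

$$
\dot{\boldsymbol x}=-\boldsymbol x+\beta r(e)\mathbf 1+(1-\beta)\boldsymbol D^{-1}\boldsymbol A\,s(\boldsymbol x),\qquad
\dot e=k\Big(\frac{u(\boldsymbol x)}{\gamma}-\bar e-e\Big).\tag{1}
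$$

Here $\boldsymbol x\in\mathcal X^N$ collects the opinions, and $e\in\mathbb R$ is the deviation of the environment from a threshold $\bar e$. The recovery rate is $\gamma>0$, we set $k=\gamma\tau_x/\tau_e$, and $\beta\in(0,1]$. The signal $s:\mathcal X\to\mathcal X$, the response $r:\mathbb R\to\mathcal X$ and the control $u:\mathcal X^N\to\mathbb R$ are smooth. Put

$$\rho=-r,\qquad c(p)=u(p\mathbf 1)/\gamma-\bar e .$$

**Assumption 1.** The functions $s,\rho,c$ are odd and have positive derivatives, and $s'(0)>1$.

This is the symmetry assumption of [1], with monotonicity made strict. The inequality $s'(0)>1$ is necessary for a bifurcation at the origin. Assumption 1 is in force throughout. The next one is used only where stated.

**Assumption 2.** The derivative $s'$ is strictly decreasing on $[0,1]$.

For large $M$, the set $\mathcal X^N\times[-M,M]$ is forward invariant and absorbs all solutions. The synchronization manifold $\mathcal S=\{(p\mathbf 1,e)\}$ is invariant. On $\mathcal S$, after rescaling time by $\beta$, we obtain

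$$
\dot p=f(p)-\rho(e),\qquad \dot e=\kappa\,(c(p)-e),\tag{2}
$$

where $f(p)=((1-\beta)s(p)-p)/\beta$ and $\kappa=k/\beta$. The divergence of (2) is the even function

$$\delta(p)=f'(p)-\kappa=\big((1-\beta)s'(p)-1-k\big)/\beta .$$

We will use the following single-crossing property.

**(S)** There is $p_c\in(0,1)$ with $\delta>0$ on $(0,p_c)$ and $\delta<0$ on $(p_c,1]$.

Under Assumption 2, Bendixson's criterion shows that (S) holds whenever (2) has a periodic orbit.

## III. PRELIMINARY RESULTS

### A. Attractiveness of the synchronization manifold

Without the environment, the following threshold appears in [8]. Our Lyapunov function adapts the weighted norms of [9].

**Proposition 1.** Let Assumption 2 hold and put $K=(1-\beta)s'(0)$. Then $\mathcal S$ is globally asymptotically stable for (1) if and only if $K\lambda_2\le1$. In that case every compact invariant set lies in $\mathcal S$.

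*Proof.* The matrix $\boldsymbol D^{-1}\boldsymbol A$ is self-adjoint for $\langle\boldsymbol x,\boldsymbol y\rangle=\sum_i\pi_ix_iy_i$, where $\pi_i$ are the degrees normalized to sum to one. Take an orthonormal eigenbasis starting with $\mathbf 1$. Let $\xi_j$ and $\eta_j$ be the coordinates of $\boldsymbol x$ and $\boldsymbol\sigma=(1-\beta)s(\boldsymbol x)$. Then

$$\dot\xi_j=-\xi_j+\lambda_j\eta_j\qquad(j\ge2).\tag{3}$$

The case $\beta=1$ is immediate, so let $\beta<1$. The difference quotients of $s$ lie in $(0,s'(0))$. Hence

$$Q:=\sum_{j\ge2}\eta_j(K\xi_j-\eta_j)=\frac12\sum_{i,l}\pi_i\pi_l(\sigma_i-\sigma_l)\big(K(x_i-x_l)-(\sigma_i-\sigma_l)\big)$$

is positive outside $\mathcal S$. If $K\lambda_2\le1$, put $t_j=K/(1+\sqrt{1-K\lambda_j})$, so that $\lambda_jt_j^2=2t_j-K$. The function $V=\frac12\sum_{j\ge2}t_j^2\xi_j^2$ satisfies

$$\dot V=-\sum_{j\ge2}(t_j\xi_j-\eta_j)^2-Q .$$

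Thus $\mathcal S$ is stable, and globally attractive by LaSalle's principle. On a compact invariant set, the maximum of $V$ can only be attained on $\mathcal S$, so it is zero.

If $K\lambda_2>1$, then by (3) the unstable subspace of the origin is not tangent to $\mathcal S$. Some solution outside $\mathcal S$ therefore tends to the origin in backward time, and $\mathcal S$ is unstable. ∎

### B. A secant condition on the response

For $e_-<e_+$, define

$$w=e_+-e_-,\qquad m=\frac1w\int_{e_-}^{e_+}\rho,\qquad a_*=m-\rho(e_-),\qquad b_*=\rho(e_+)-m .$$

Note that $m>0$ if and only if $e_-+e_+>0$. For numbers $f\in(\rho(e_-),\rho(e_+))$ and $c\in\mathbb R$, define

$$a=f-\rho(e_-),\quad b=\rho(e_+)-f,\quad A=c-e_-,\quad B=e_+-c,$$

$$\theta=\frac1a+\frac1b,\qquad J=\frac1w\Big(\frac Bb-\frac Aa\Big).$$

The vector field $\mathcal L=a_*\partial_{e_+}-b_*\partial_{e_-}$ widens the interval and preserves $m$. Holding $f,c$ fixed, set $\Xi=w\,\mathcal LJ$. Differentiating, and then using $A+B=w$, gives

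$$
\begin{aligned}
\Xi&=\frac{a_*}b-\frac{b_*}a-(a_*+b_*)J+\frac{b_*A\rho'(e_-)}{a^2}-\frac{a_*B\rho'(e_+)}{b^2}\\
&=A\Big(\frac{\theta a_*}w+\frac{b_*\rho'(e_-)}{a^2}\Big)-B\Big(\frac{\theta b_*}w+\frac{a_*\rho'(e_+)}{b^2}\Big).
\end{aligned}\tag{4}
$$

Let $\Xi_0(e_-,z,e_+)$ be the value of $\Xi$ at $f=\rho(z)$ and $c=z$. The *secant condition* is the following.

**(C)** $\Xi_0(e_-,z,e_+)\ge0$ whenever $e_-<z<e_+$ and $\rho(z)>m>0$.

It involves only $\rho$, and it is invariant under positive rescalings of the argument and the values of $\rho$.

**Proposition 2.** Condition (C) holds for $\tanh e$ and for $e/\sqrt{1+e^2}$. It fails for $\arctan e$.

*Proof.* **The function $\tanh$.** The addition formula gives

$$1/a=\cosh^2z\,(\coth A-\tanh z),\qquad 1/b=\cosh^2z\,(\coth B+\tanh z),\tag{5}$$

together with $\rho'(e_-)/a^2=\cosh^2z/\sinh^2A$ and $\rho'(e_+)/b^2=\cosh^2z/\sinh^2B$. Hence $\Xi_0=\cosh^2z\,(a_*N_+-b_*N_-)$, where

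$$N_+=A\Sigma-\frac B{\sinh^2B},\qquad N_-=B\Sigma-\frac A{\sinh^2A},\qquad \Sigma=\frac{\coth A+\coth B}{A+B}.$$

Since $\Sigma>1/(AB)$, both $N_+$ and $N_-$ are positive.

Suppose $A\ge B$. Put $\Omega_n=(A+i\pi n)(B+i\pi n)$. The expansions $\coth t=\sum_{n\in\mathbb Z}t/(t^2+\pi^2n^2)$ and $\sinh^{-2}t=\sum_{n\in\mathbb Z}(t+i\pi n)^{-2}$ yield

$$\Sigma=\sum_{n}\frac{AB+\pi^2n^2}{|\Omega_n|^2},\qquad \frac B{\sinh^2B}-\frac A{\sinh^2A}=(A-B)\sum_{n}\frac{AB+\pi^2n^2}{\Omega_n^2}.$$

The triangle inequality gives $N_+\ge N_-$. The midpoint $e_0$ of $[e_-,e_+]$ is positive, so $\rho(e_0+t)+\rho(e_0-t)$ decreases in $t\ge0$. Averaging gives $2m\ge\rho(e_-)+\rho(e_+)$, that is, $a_*\ge b_*$. Thus $\Xi_0\ge0$.

Suppose $A<B$. Since $t/\sinh t$ decreases, $N_+/A\ge N_-/B$, and it suffices to prove $a_*A\ge b_*B$. Put $z_*=\rho^{-1}(m)\in(0,z)$, $A_*=z_*-e_-$ and $B_*=e_+-z_*$. Then $A_*<A<B<B_*$. For $0<t<1$, formula (5) at $z_*$ gives

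$$
\frac{m-\rho(z_*-tA_*)}{a_*}=\frac{\coth A_*-m}{\coth tA_*-m}\le\frac{\tanh tA_*}{\tanh A_*}\le\frac{\tanh tB_*}{\tanh B_*}\le\frac{\coth B_*+m}{\coth tB_*+m}=\frac{\rho(z_*+tB_*)-m}{b_*}.
$$

The middle inequality holds because the logarithmic derivative of $\tanh$ with respect to $\log y$, namely $2y/\sinh2y$, decreases. Let $I_-\le I_+$ be the integrals over $t\in(0,1)$ of the two outer terms. The definition of $m$ says that $a_*A_*I_-=b_*B_*I_+$. Hence $a_*A\ge a_*A_*\ge b_*B_*\ge b_*B$.

**The function $e/\sqrt{1+e^2}$.** Write $e_\pm=\sinh(\mu\pm l)$, $z=\sinh(\mu+\nu)$ and $C=\cosh(\mu+\nu)$. Then $m=\tanh\mu$, so $\mathcal L$ is a positive multiple of $\partial_l$. Moreover,

$$\frac Bb=C\cosh(\mu+l)\Big(C+z\tanh\frac{l-\nu}2\Big),\qquad \frac Aa=C\cosh(\mu-l)\Big(C-z\tanh\frac{l+\nu}2\Big).$$

Using $\tanh\frac{l\pm\nu}2=\frac{\sinh l\pm\sinh\nu}{\cosh l+\cosh\nu}$ and $w=2\cosh\mu\sinh l$, we obtain

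$$J=C^2\tanh\mu+Cz-\frac{C^2z}{\cosh\mu\,(\cosh l+\cosh\nu)} .$$

This increases with $l$ because $z>0$.

**The function $\arctan$.** Take $(e_-,z,e_+)=(0,y/2,y)$ and let $y\to\infty$. Then $a,a_*\to\pi/2$, $b=y^{-1}+O(y^{-3})$ and $b_*=\log(1+y^2)/(2y)$. Eventually $b<b_*$, so $\rho(z)>m>0$. Both $\theta/w$ and $\rho'(y)/b^2$ equal $1+O(1/y)$. By (4),

$$\frac{2\,\Xi_0}y=\Big(\frac4{\pi^2}-1+o(1)\Big)\frac{\log y}y<0 .\qquad∎$$

## IV. ANALYSIS OF THE SYNCHRONIZED DYNAMICS

### A. Equilibria

The function

$$\hat\beta(p)=\frac{s(p)-p}{s(p)+\rho(c(p))}$$

extends to a smooth even function on $\mathcal X$, with values below $1$. Define

$$\beta_P=\hat\beta(0)=\frac{s'(0)-1}{s'(0)+\rho'(0)c'(0)},\qquad \beta_E=\max_{\mathcal X}\hat\beta,\qquad \beta_H=1-\frac{1+k}{s'(0)} .$$

The values $\beta_P$ and $\beta_H$ are those given by the pitchfork and Hopf conditions of [1].

**Proposition 3.** The nonzero equilibria of (2) are the points $(p,c(p))$ with $p\ne0$ and $\hat\beta(p)=\beta$. For $\beta>\beta_E$, the origin is the only equilibrium and its Jacobian has positive determinant. If in addition $\beta<\beta_H$, it is a source.

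*Proof.* We have $\beta\,(\rho\circ c-f)=(s+\rho\circ c)(\beta-\hat\beta)$, which identifies the equilibria. Differentiating at $0$ shows that the determinant $\kappa(\rho'(0)c'(0)-f'(0))$ has the sign of $\beta-\beta_P$. The trace $\delta(0)$ has the sign of $\beta_H-\beta$. ∎

### B. Periodic orbits

The first lemma gives an exact formula for the multiplier of a periodic orbit.

**Lemma 1.** Let $\Gamma$ be a periodic orbit of (2) surrounding the origin. Then $\Gamma=-\Gamma$. Its part in $p\ge0$ consists of two graphs $e_-(p)<e_+(p)$, $0\le p<P$, which meet at $p=P$. Evaluate the quantities of Section III-B at $(e_-(p),e_+(p),f(p),c(p))$, and put $h=f-m$. Then

$$e_-'=\frac{\kappa A}a,\qquad e_+'=\frac{\kappa B}b,\qquad (wh)'=w\delta,\tag{6}$$

and

$$\oint_\Gamma\delta\,dt=-2\kappa\int_0^P\frac{h\,\Xi}{a_*b_*}\,dp .\tag{7}$$

*Proof.* The orbit $-\Gamma$ surrounds the origin and bounds the same area as $\Gamma$. Distinct orbits around the origin are nested, so $\Gamma=-\Gamma$.

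Where $\dot p=0$ on $\Gamma$, we have $\ddot p=-\rho'(e)\dot e\ne0$. On each vertical line, the set where $\dot p>0$ is a transversal interval, which $\Gamma$ meets at most once. Hence $p(t)$ has one local maximum per period, since two would force some level to be crossed upward twice. This gives the two graphs, with $\dot p=a>0$ on the lower one, $\dot p=-b<0$ on the upper one, and $e_-(0)=-e_+(0)$.

The first two equations of (6) follow. They imply

$$(wh)'=\Big(wf-\int_{e_-}^{e_+}\rho\Big)'=wf'-be_+'-ae_-'=w\delta .$$

They also give $w'=\kappa wJ$, and therefore $m'=\kappa(1+hJ)$.

Now consider

$$\Lambda=\log\frac{a\,b_*}{b\,a_*},\qquad \theta_*=\frac1{a_*}+\frac1{b_*}.$$

Since $a-a_*=b_*-b=h$, we have

$$\Lambda'=\theta f'-\theta_*m'+h\Big(\frac{\rho'(e_-)e_-'}{aa_*}-\frac{\rho'(e_+)e_+'}{bb_*}\Big),\qquad \theta-\theta_*=h\Big(\frac1{bb_*}-\frac1{aa_*}\Big).$$

Substitute $f'=\delta+\kappa$ and the expressions for $m'$ and $e_\pm'$. The first line of (4) then gives

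$$\Lambda'=\theta\delta+\frac{\kappa h\,\Xi}{a_*b_*}.$$

At $p=0$, symmetry gives $\Lambda=0$. As $p\to P$, we have $a/b\to1$ because the maximum of $p(t)$ is nondegenerate, and $a_*/b_*\to1$ because $\rho'>0$. Thus $\Lambda\to0$. Finally, $\oint_\Gamma\delta\,dt=2\int_0^P\theta\delta\,dp$, and (7) follows by integration. ∎

Call a periodic orbit *central* if the origin is the only equilibrium it surrounds.

**Lemma 2.** Let (S) hold, let $\Gamma$ be central, and put $z(p)=\rho^{-1}(f(p))$. Then $h>0$ on $(0,P)$. There is $p_1\in(0,P)$ such that $\Xi>0$ on $[p_1,P)$, while on $(0,p_1)$

$$A,B>0,\qquad \rho(z)>m>0,\qquad z<c,\qquad \Xi\ge\Xi_0(e_-,z,e_+)+\frac{4(c-z)}w .\tag{8}$$

*Proof.* The function $wh$ vanishes at $0$ and at $P$. By (6) and (S), it must first increase and then decrease. Hence $h>0$ on $(0,P)$.

We have $A(0)=B(0)>0$. By (6), $A'=c'>0$ at any zero of $A$, and $B'=-c'<0$ at any zero of $B$. So $A>0$ on $[0,P)$, and $B$ has at most one zero. At $P$ we have $A=-B=\dot e/\kappa\ne0$. Therefore $B$ changes sign at exactly one point $p_1\in(0,P)$. On $[p_1,P)$ we have $A>0\ge B$, and (4) gives $\Xi>0$.

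On $(0,p_1)$ both branches increase, so $e_-+e_+>0$ and $f>m>0$. The points $(p,c(p))$ with $0<p<p_1$ lie inside $\Gamma$, so they are not equilibria. Thus $f-\rho\circ c$ has constant sign there. Its value at $p_1$ is $-b<0$, so $z<c$.

Finally, by (4), $\Xi$ is affine in $c$ with slope at least

$$\frac{\theta(a_*+b_*)}w=\frac{(a+b)^2}{abw}\ge\frac4w .\qquad∎$$

**Theorem 1.** Suppose that Assumption 1, (S) and (C) hold. Then (2) has at most one central periodic orbit. If it exists, it is hyperbolic and attracting.

*Proof.* By Lemma 2 and (C), $h\,\Xi>0$ on $(0,P)$. By (7), every central orbit has multiplier less than one.

Two central orbits would bound an invariant annulus without equilibria, in which every periodic orbit is central. These orbits are isolated, so the annulus contains a nonperiodic point. By the Poincaré–Bendixson theorem, its $\alpha$-limit set is a periodic orbit. This is impossible, since all of them are attracting. ∎

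The theorem allows further equilibria outside the orbit. It places no shape restriction on the control beyond Assumption 1.

### C. Bifurcation analysis

We can now state the global form of the Hopf theorem.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

1. If $\beta>\beta_E$ and $\beta\ge\beta_H$, the origin is globally asymptotically stable for (2).
2. If $\beta_E<\beta_H$, there is $\beta_0\in[\beta_E,\beta_H)$ such that (2) has exactly one periodic orbit $\Gamma_\beta$ for each $\beta\in(\beta_0,\beta_H)$. It is hyperbolic and attracts every solution except the origin. It depends smoothly on $\beta$ and shrinks to the origin as $\beta\uparrow\beta_H$.
3. If moreover (C) holds, one can take $\beta_0=\beta_E$. This applies to $r(e)=-\alpha\tanh(\omega e)$ for all $\alpha\in(0,1]$ and $\omega>0$.

*Proof.* In the first case, $\delta(p)<0$ for $p\ne0$. Bendixson's argument excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, a bounded complete orbit then tends to the origin in both time directions, so it is the origin itself. The global attractor is thus $\{0\}$. Since a global attractor is asymptotically stable [12], item 1 follows.

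Let $\beta_E<\beta<\beta_H$. The origin is a source and the only equilibrium. Hence every other solution converges to a periodic orbit, every periodic orbit is central, and (S) holds. A limit of points on periodic orbits, as $\beta\uparrow\beta_H$, lies on a bounded complete orbit for $\beta_H$. So all periodic orbits shrink uniformly to the origin.

Under (C), Theorem 1 gives uniqueness and hyperbolicity, and the implicit function theorem gives smooth dependence. With Proposition 2, this proves item 3.

For item 2, it remains to show that $\Xi>0$ on $(0,p_1)$ for small orbits, without using (C). The proof of Theorem 1 then applies unchanged. All constants below are uniform for $\beta$ near $\beta_H$.

At $f=\rho(z)$ and $c=z$, we can write $J$ with divided differences as

$$J=-\frac{\rho[e_-,z,e_+]}{\rho[e_-,z]\,\rho[z,e_+]}.$$

This function is smooth, and so are $a_*/w$ and $b_*/w$. Hence $\Xi_0/w^2$ is smooth. By symmetry it vanishes when $e_-+e_+=z=0$. Therefore

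$$|\Xi_0|\le C_1w^2\,(|e_-+e_+|+|z|).$$

On $(0,p_1)$, Lemma 2 gives $0<e_-'\le\kappa w/a_*$ and $0<e_+'\le\kappa(e_+-z)/b$. Both upper bounds stay bounded near the origin. Thus $e_-+e_+=O(p)$, and also $z=O(p)$. The determinant at the origin is positive at $\beta_H$, so $c-z\ge c_1p$ for some $c_1>0$. Now (8) yields

$$\Xi\ge(4c_1/w-C_2w^2)\,p,$$

which is positive for small orbits. ∎

Under (C), the oscillation born at $\beta_H$ therefore has no fold and no competing synchronized attractor as trust decreases through $(\beta_E,\beta_H)$.

### D. Sharpness of the secant condition

We first explain how to realize a planar system in the model. Consider (2) on a strip $|p|\le L$, with a constant $\tilde\kappa>0$ and smooth odd functions $\tilde f,\tilde c$ such that $\tilde c'>0$, $\tilde f'(0)>0$ and $\tilde f(L)<-1$. For small $\beta>0$, put

$$s(p)=\frac{p+\beta\tilde f(Lp)}{1-\beta},\qquad u(\boldsymbol x)=\gamma\Big(\bar e+\tilde c\Big(\frac LN\sum_ix_i\Big)\Big),\qquad k=\beta L\tilde\kappa .\tag{9}$$

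Then $s$ maps $\mathcal X$ into itself, Assumption 1 holds, and $u>0$ if $\bar e$ is large. The synchronized dynamics is the given system, with $p$ and time divided by $L$.

**Theorem 3.** Let $\rho:\mathbb R\to\mathcal X$ be smooth and odd, with $\rho'>0$, and suppose it violates (C). Then there are $s,u,\beta,k$ satisfying Assumption 1 and (S) for which (2) has a single equilibrium and at least three periodic orbits.

*Proof.* Let (C) fail at $(e_-^0,z^0,e_+^0)$, with corresponding values $w_0$ and $m_0$. Put $f_0=\rho(z^0)>m_0>0$. Choose $c_0>z^0$ so close to $z^0$ that $\Xi<0$ at $(e^0_-,e^0_+,f_0,c_0)$. We take $\kappa=1$ and construct $f$ and $c$ for $p\ge0$, together with a repelling orbit.

On any strip where $f'=1$, system (2) has the first integral

$$H=\int_0^e\rho-f(p)\,e+\int_0^pc .$$

If $f(p)$ lies in the range of $\rho$, then $H(p,\cdot)$ is strictly convex and coercive. Its minimum $U(p)$ satisfies $U'=c-\rho^{-1}(f)$. Two points $(p,e_-)$ and $(p,e_+)$ lie on the same level exactly when $f(p)=m$.

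*Step 1.* Put $f(p)=p$ on $[0,m_0]$. For small $\varepsilon>0$, put $c(p)=c_0\,\rho^{-1}(p)/\rho^{-1}(m_0)$ on $[0,m_0+\varepsilon]$. Since $c_0>\rho^{-1}(m_0)$, the function $U$ increases on $[0,m_0]$. The points $(m_0,e_\pm^0)$ lie on one level of $H$. Over $[0,m_0]$, this level consists of two orbit arcs that reach opposite points of the axis $p=0$.

*Step 2.* Choose a smooth function $\Delta\ge0$ with compact support in $(m_0,m_0+\varepsilon)$, first nondecreasing and then nonincreasing. Require that it attain its maximum $w_0(f_0-m_0)$ on a subinterval of length at least $\varepsilon-\varepsilon^2$. On $[m_0,m_0+\varepsilon]$, solve the first two equations of (6) from $e_\pm^0$, with

$$f:=m+\Delta/w .$$

The denominators $a,b$ stay bounded away from zero. So for small $\varepsilon$ the solution exists, $e_\pm=e_\pm^0+O(\varepsilon)$, and $f\le f_0+O(\varepsilon)<\rho(c_0)$.

The third equation of (6) follows from the first two and gives $\delta=\Delta'/w$. In particular, $f'=1$ near both ends of the interval. Outside a set of length $\varepsilon^2$ we have $f=f_0+O(\varepsilon)$. Hence, for small $\varepsilon$,

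$$\int_{m_0}^{m_0+\varepsilon}\frac{h\,\Xi}{a_*b_*}\,dp<0 .$$

*Step 3.* At $m_0+\varepsilon$ we again have $f=m$. Continue with $f'=1$ on an interval so short that $f<\rho(c_0)$. Let $c$ increase so fast that $U$ reaches the common level of the two branches within this interval. The branches then join, and with their reflections they form a periodic orbit $\Gamma$. Since $h=0$ outside the interval of Step 2, formula (7) shows that $\Gamma$ is hyperbolic and repelling.

Continue smoothly with $c'>0$, $f'\le1$ and $f<\rho(c_0)$, up to some $L$ with $f(L)<-1$. Then $f<\rho\circ c$ on $(0,L]$, and $f'(0)<\rho'(0)c'(0)$.

*Step 4.* Let $p_c$ be a maximum point of $\Delta$. Then $\delta\ge0$ on $[0,p_c]$ and $\delta\le0$ on $[p_c,L]$. Add $\eta(p_c^2p-p^3/3)$ to $f$, with $\eta>0$ small. The sign conditions on $\delta$ become strict, and $\Gamma$ persists. The origin remains the only equilibrium and becomes a source.

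Realize this system by (9). The Poincaré–Bendixson theorem gives a further periodic orbit inside $\Gamma$ and another outside it. ∎

Theorems 1 and 3 show that (C) characterizes the responses for which uniqueness of the central cycle holds throughout the class (S). The signals built in Theorem 3 need not be concave. The next result shows that concavity cannot replace (C) in Theorem 2.

**Proposition 4.** There are data satisfying Assumptions 1 and 2, with $\rho$ strictly concave on $(0,\infty)$, $u$ affine and $\beta\in(\beta_E,\beta_H)$, for which (2) has at least three periodic orbits.

*Proof.* Begin with $\kappa=1$, $c(p)=p$, and

$$\rho(e)=\alpha e+25\operatorname{sgn}e,\qquad f(p)=(\alpha\min(|p|,\ell)+25)\operatorname{sgn}p,\qquad \alpha=1-\frac1{10\ell}.$$

Follow the orbit from $(0,-v_0)$ through $p>0$, and write $v=\dot e=p-e$. As $\ell\to\infty$, its four stages are as follows.

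- While $e<0$, we have $\dot v=50-(1-\alpha)v$. So $v$ reaches $\sqrt{v_0^2+100v_0}+o(1)$.
- While $e>0$ and $p<\ell$, we have $dv/de=-1/(10\ell)$. So $v$ decreases by $0.1+o(1)$.
- In $p>\ell$ the system is a linear focus centered at $(\ell,\ell)$. It multiplies $v$ by $-\chi+o(1)$, where $\chi=\exp(-\pi/\sqrt3)>0.16$.
- On the return to $p=0$, the speed $|v|$ decreases by $0.1+o(1)$.

The orbit thus returns at $(0,\Pi(v_0)+o(1))$, provided that

$$\Pi(v_0):=\chi\big(\sqrt{v_0^2+100v_0}-0.1\big)-0.1>0 .$$

The function $\Pi$ is increasing, with $\Pi(0)<0$ and $\Pi(1)>1$. Just above its zero there is $v_1\in(0,1)$ with $0<\Pi(v_1)<v_1$. Fix $\ell$ so large that the true returns from $v_1$ and $1$ satisfy the same strict inequalities.

Replace $\operatorname{sgn}p$ in the constant term of $f$ by $\tanh np$, and $\operatorname{sgn}e$ by $\tanh2ne$. Round the corners at $\pm\ell$ slightly, keeping $f$ odd and concave on $p>0$. The smoothed fields are locally uniformly bounded. Along the two arcs, they cross the transition layers at the axes with normal speed bounded away from zero. Both inequalities therefore persist for large $n$. Moreover, $f(p)<\rho(p)$ for $p>0$, and the origin is a source.

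Outside a compact set containing the arcs, make $\rho$ bounded and continue $f$ until $f(L)<-\sup\rho$. This can be done keeping $\rho'>0$, $f<\rho$, and $f',\rho'$ strictly decreasing on the positive axis. Divide $f,\rho,\kappa$ by $\sup\rho$ and apply (9). The resulting data have all the stated properties.

Each arc, its reflection, and two segments of $p=0$ bound a disk. The disk for $v_1$ is forward invariant, and the larger disk for $1$ is backward invariant. The Poincaré–Bendixson theorem gives a periodic orbit in the small disk, one between the two boundaries, and one outside the large disk. ∎

## V. ANALYSIS OF THE FULL NETWORK

We now regard $\Gamma_\beta$ as a periodic orbit of (1). As in the master stability approach [10], we decompose the variational equation along the eigenvectors of the graph. The planar estimate then gives an explicit threshold.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold and $\beta_E<\beta_H$. Let $\beta_0$ be as in Theorem 2, with $\beta_0=\beta_E$ under (C).

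1. The orbit $\Gamma_\beta$ is orbitally exponentially stable for (1) for every $\beta\in(\beta_0,\beta_H)$ if and only if
$$\lambda_2\le\frac1{1+k}=\frac{\tau_e}{\tau_e+\gamma\tau_x}.$$
Otherwise it is unstable for all $\beta<\beta_H$ close to $\beta_H$.
2. Suppose $(1-\beta)s'(0)\lambda_2\le1$. If $\beta\ge\beta_H$, the origin is globally asymptotically stable for (1). If $\beta\in(\beta_0,\beta_H)$, every solution converges to $\Gamma_\beta$ or to the origin, and the latter occurs only for a Lebesgue-null set of initial states.

*Proof.* Let $T$ be the period of $\Gamma_\beta$ in (1), and let $\mu_\beta>0$ be the mean of $(1-\beta)s'(p(t))$ along it. The negativity of (7) means exactly that $\mu_\beta<1+k$. Since the orbit shrinks to the origin, $\mu_\beta\to1+k$ as $\beta\uparrow\beta_H$.

The variational equation preserves the tangent plane of $\mathcal S$. By (3), on the quotient it becomes

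$$\dot\xi_j=\big(\lambda_j(1-\beta)s'(p(t))-1\big)\xi_j,\qquad j\ge2 .$$

The transverse multipliers are therefore $\exp(T(\lambda_j\mu_\beta-1))$. They are all below one if $\lambda_2\le1/(1+k)$. Otherwise the one with $j=2$ exceeds one near $\beta_H$. This proves item 1.

For item 2, Proposition 1 places the global attractor in $\mathcal S$. If $\beta\ge\beta_H$, it is $\{0\}$ by Theorem 2.

Let $\beta\in(\beta_0,\beta_H)$. Since $\mu_\beta<(1-\beta)s'(0)$, the transverse multipliers are below one, and $\Gamma_\beta$ has an open basin in (1). The $\omega$-limit set of a solution is a compact invariant subset of $\mathcal S$. If it contains a nonzero point, then it contains $\Gamma_\beta$ by Theorem 2. The solution then enters the basin and converges to $\Gamma_\beta$.

All other solutions converge to the origin. They eventually lie in its local center-stable manifold, which has codimension at least two. Their initial states lie in countably many preimages of this manifold under the flow, and so form a null set. ∎

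## VI. EXAMPLE

The simulations in [1] use $s(x)=\rho(x)=\tanh3x$, $\gamma=0.2$, $\tau_x=\tau_e=1$, and a control of slope one. With the control centered as in Assumption 1, we have $c(p)=5p$ and $k=1/5$. Hence $\beta_P=1/9$ and $\beta_H=3/5$.

We claim that $\beta_E<1/4$. Since $\beta_P<1/4$, this amounts to

$$\tfrac34\tanh3p-p<\tfrac14\tanh15p\qquad(0<p\le1).$$

The left side has maximum $\frac{\sqrt5}4-\frac13\operatorname{arcosh}\frac32<0.239$, while the right side exceeds $0.244$ for $p\ge0.15$. For $p\le0.15$, the left side is at most $1.25p$, and the right side is at least $1.6p$ by concavity. This proves the claim.

By Theorem 2, for every $\beta\in[1/4,3/5)$ a single hyperbolic cycle attracts all nonzero synchronized solutions. For $\beta\in[3/5,1]$, the origin attracts all synchronized solutions. This proves, on these whole intervals, the behavior that [1] displays at $\beta=0.25$, $0.59$ and $0.61$.

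By Theorem 4, if $\lambda_2\le4/9$, the same conclusions hold for almost every initial state of the network. The entire branch of cycles is locally stable exactly when $\lambda_2\le5/6$. On a ring, where $\lambda_2=\cos(2\pi/N)$, the branch is stable for $N\le10$ and is born unstable for $N\ge11$.

## VII. CONCLUSIONS

For odd nonlinearities, strictly concave signals and responses satisfying (C), we determined the global synchronized dynamics for all $\beta>\beta_E$. We also gave spectral conditions under which it governs the network. Condition (C) is the exact criterion for uniqueness of central cycles over the class (S), and it cannot be dropped for concave signals. We have not classified the cycles that surround a nonzero equilibrium, which may exist when $\beta\le\beta_E$, nor the network attractors above the synchronization threshold.
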